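# Sharp Thresholds for Identifying Mixtures of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-mixture of Bayesian network distributions describes $n$ observed variables that follow a directed acyclic graph (DAG) within each of $k$ hidden populations. Recovering the mixture removes the confounding caused by the population label. For DAGs of maximum degree $\Delta$, Gordon, Mazaheri, Rabani and Schulman did this with $\Omega(k\Delta^4)$ variables and $O(n2^{\Delta^2})$ calls to an oracle for mixtures of product distributions. We show that for separated mixtures, one call and $(2k-2)(\gamma+1)+1$ variables suffice, where $\gamma\le\Delta^2$ is the size of the largest Markov boundary. One variable fewer does not suffice. For generic mixtures, we show that the number of variables needed for identifiability is $\Delta+\max(\Delta,\log_2k)$, up to an additive logarithmic term.

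## 1 Introduction

Data pooled from several populations can show dependencies that are present in none of them. An unrecorded population label is a common cause of every measurement, so graphical criteria cannot identify the effect of an intervention. If there are few populations, however, the observed distribution may determine the distribution within each one. The label can then be adjusted for as though it had been recorded.

Gordon et al. (2023) proved that this is possible in large, sparse networks. This paper asks how large the network has to be.

### 1.1 Problem Statement

Let $\mathcal G$ be a DAG on $V=\{1,\dots,n\}$, numbered in topological order, with a variable $X_v$ at each vertex. A *$k$-MixBND* on $\mathcal G$ is a distribution
$$\mathcal P=\sum_{u=1}^k\pi_u\mathcal P_u,\qquad \mathcal P_u(x)=\prod_{v\in V}\mathcal P_u(x_v\mid x_{\mathrm{Pa}(v)}).$$
The $\mathcal P_u$ are its *sources*. Its *parameters* are the weights $\pi_u$ and the conditional probabilities in the product. The case of the empty graph is called *$k$-MixProd*.

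To *identify* the model is to recover its parameters from $\mathcal P$, up to a permutation of the sources. We call $\mathcal G$ *generically identifiable* if, for all parameters outside a set of Lebesgue measure zero, no other mixture of at most $k$ sources on $\mathcal G$ gives the same $\mathcal P$.

Write $\mathrm{MB}(v)$ for the Markov boundary of $v$, which consists of its parents, its children and their other parents. Let $\gamma=\max_v|\mathrm{MB}(v)|$. For a *context* $z\in\{0,1\}^n$, put
$$q_u(v,z)=\mathcal P_u\big(X_v=1\mid X_{\mathrm{MB}(v)}=z_{\mathrm{MB}(v)}\big).$$

**Assumptions.** The generic results use only the first of the following assumptions. The algorithm uses all four.

1. *The variables are binary, $k\ge2$ is known, and the skeleton of $\mathcal G$ has maximum degree $\Delta\ge1$.* The graph is known, except in Corollary 15.

2. *The model is positive.* Every weight is at least $\pi_{\min}>0$, and every $\mathcal P_u(x_v\mid x_{\mathrm{Pa}(v)})$ is at least $\eta>0$.

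3. *The model is separated.* For some $\zeta\in(0,\frac12]$, we have $|q_u(v,z)-q_j(v,z)|\ge\zeta$ for all $v$, $z$ and $u\ne j$. This is a uniform version of the non-degeneracy that Gordon et al. (2023) require of each of their runs. We use it only at $k$ vertices in all contexts, and at a number of further pairs $(v,z)$ that is bounded independently of $n$.

4. *A $k$-MixProd oracle is available.* We use the main theorem of Gordon et al. (2024). Consider a $k$-MixProd on $2k-1$ variables that is separated by $\zeta$ and has weights at least $\beta$, and let $\delta<\zeta/2$. Given all multilinear moments to within $\beta^{O(1)}\zeta^{O(k)}\delta$, their algorithm returns the parameters to within $\delta$, up to a permutation, in time $\exp(O(k))$.

### 1.2 Summary of contributions

**Theorem 1.** *A positive, separated $k$-MixBND can be identified with one oracle call whenever $n>(2k-2)(\gamma+1)$, and hence whenever $n>(2k-2)(\Delta^2+1)$. For all $k$ and $\gamma$, identification can be impossible when $n=(2k-2)(\gamma+1)$.*

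Theorem 9 gives the sample and time bounds. Proposition 10 shows that any reduction that conditions to obtain $2k-1$ independent variables needs $\Omega(k\Delta^2)$ vertices on some graphs. For generic parameters a different argument goes far below this.

**Theorem 2.** *Let $M=\Delta+\max(\Delta,\log_2k)$. Every DAG of maximum degree at most $\Delta$ with*
$$n\ge M+2\log_2M+10$$
*is generically identifiable. Some DAG of maximum degree at most $\Delta$ with $n\ge M$ is not.*

Theorem 11 gives a criterion for individual graphs. The table compares our bounds with the best earlier ones known to us.

| | Earlier | This paper |
|---|---|---|
| Variables, separated model | $(2k-1)(\Delta+1)^4$ | $(2k-2)(\gamma+1)+1$ |
| Oracle calls | $O(n2^{\Delta^2})$ | $1$ |
| Variables, generic model | $O(\Delta^4\log k)$ | $M+O(\log M)$ |
| Variables, generic recovery of the graph | $O(\Delta^3\log k)$ | $M+O(\log M)$ |

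In the last two rows our results are identifiability statements. We do not give an efficient estimator at that size.

The algorithm rests on the fact that $k-1$ conditionally independent variables with known conditionals form a "probe" that can isolate any one source. The oracle supplies the first probe. We then move it through the graph, with a correction at each step that keeps errors from accumulating. This replaces the alignment and Bayesian unzipping of Gordon et al. (2023), and it lets Markov boundaries overlap.

**Organization.** Section 2 describes the oracle call, and Section 3 extends its output to the whole network. Section 4 treats generic mixtures. Appendix A gives pseudocode and Appendix B analyzes it. Appendix C contains the proofs for Section 4, and Appendix D the lower bounds.

### 1.3 Background

Gordon et al. (2023) require $n\ge(\Delta+1)^4N_{\mathrm{mp}}$, where $N_{\mathrm{mp}}$ is the number of variables the oracle needs. For separated mixtures $N_{\mathrm{mp}}=2k-1$ (Tahmasebi et al., 2018; Gordon et al., 2024). For generic ones $N_{\mathrm{mp}}=O(\log k)$ (Allman et al., 2009). Mazaheri et al. (2026) give an algorithm that generically recovers the Markov equivalence class of an unknown graph from $O(\Delta^3\log k)$ variables. Conditioning on boundaries also appears in Anandkumar et al. (2012), for undirected models with an isolated vertex.

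Two of our algorithmic tools are borrowed. Products of linear factors that cancel all sources but one underlie the condition number bound of Gordon et al. (2024). Recovering log-potentials by Möbius inversion is the canonical parametrization used by Abbeel et al. (2006).

Theorem 2 draws on the theory of secant varieties. Lemma 12 is a real form of the stationarity lemma of Taveira Blomenhofer and Casarotti (2023), which builds on work of Ådlandsvik and Nenashev, and we follow their proof. Passing from tangent spaces to uniqueness follows the approach of Chiantini and Ottaviani (2012); see also Massarenti and Mella (2022). The nondefectivity theorem of Taveira Blomenhofer and Casarotti concerns varieties invariant under an irreducible group action. A Bayesian network model is generally not invariant under the natural such action, that of $\mathrm{GL}_2^n$. Our step is to enclose its tangent spaces at product distributions in a family of subspaces that is invariant.

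**Other related work.** Montúfar and Morton (2017) and Alexandr et al. (2024) compute dimensions of mixtures of undirected models, which gives identifiability up to finitely many alternatives. Allman et al. (2015) classify very small networks with a binary confounder. They show that those alternatives can disagree about causal effects.

### 1.4 Notation

The *family* of $v$ is $\mathrm{Fam}(v)=\mathrm{Pa}(v)\cup\{v\}$. Two distinct vertices lie in each other's Markov boundaries exactly when some family contains both. Each vertex lies in at most $\Delta+1$ families, each of size at most $\Delta+1$, and $\Delta\le\gamma\le\Delta^2$.

For $S\subseteq V$, let $\mathrm{MB}(S)=\bigcup_{v\in S}\mathrm{MB}(v)$ and $N[S]=S\cup\mathrm{MB}(S)$. Then
$$|N[S]|\le|S|(\gamma+1).\tag{1}$$
A set $J$ is *independent* if $J\cap\mathrm{MB}(J)=\emptyset$. We write $\mathbf 1_T$ for the context that equals $1$ exactly on $T$, and $\widetilde{\mathbb E}$ for an empirical mean.

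**Observation 3.**

*(a) Let $J$ be independent and $\mathrm{MB}(J)\subseteq S\subseteq V\setminus J$. Under $\mathcal P_u$, given $X_S=z_S$, the variables $X_a$ with $a\in J$ are independent with means $q_u(a,z)$.*

*(b) For every $S$ and $z$, $\mathcal P_u(X_S=z_S)\ge\eta^{|S|}$.*

*Proof.* Each factor of $\mathcal P_u$ involves at most one vertex of $J$, which gives (a) for $S=V\setminus J$. That conditional law depends only on $z_{\mathrm{MB}(J)}$, so averaging gives the general case. For (b), apply the chain rule in topological order. Each factor is an average of numbers that are at least $\eta$. ∎

## 2 Applying one $k$-MixProd run

Through Section 3.4 we assume $n>(2k-2)(\gamma+1)$. Put
$$\beta=\pi_{\min}\eta^{(2k-1)\gamma},\qquad\kappa=\beta(\zeta/2)^{2k-2}.$$

**Definition 4 (Probe, calibration).** A *probe* is an independent set of $k-1$ vertices. A set $A$ is *$\delta$-calibrated at $z$* if we hold numbers $r_u(a)\in[0,1]$ with $|r_u(a)-q_u(a,z)|\le\delta$ for all $a\in A$ and all $u$.

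By (1), we can greedily choose an independent set $I$ of size $2k-1$. We post-select on $X_{\mathrm{MB}(I)}=0$. By Observation 3, this gives a separated $k$-MixProd on $I$ with weights at least $\beta$. One oracle call makes $I$ $\delta$-calibrated at the all-zero context. We number the sources as the oracle does, and every later step inherits this numbering.

## 3 Extending the run

### 3.1 Transferring a calibration

Let $t\in\{1,2\}$. Let $A$ be an independent set of size $t(k-1)$ that is calibrated at $z$, and let $b\notin N[A]$. For each $u$, fix a $t$-to-one map $j_u:A\to[k]\setminus\{u\}$ and put
$$f_u(X)=\prod_{a\in A}\big(X_a-r_{j_u(a)}(a)\big).$$
Let $C$ be the event that $X$ agrees with $z$ on $\mathrm{MB}(A\cup\{b\})$. A *transfer of order $t$* from $A$ to $b$ computes
$$r_u(b)=\frac{\widetilde{\mathbb E}[1_Cf_uX_b]}{\widetilde{\mathbb E}[1_Cf_u]}\tag{2}$$
for each $u$, truncated to $[0,1]$.

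**Lemma 5.** *Suppose that $A$ is $\delta$-calibrated at $z$ with $\delta\le\zeta/2$, that both means in (2) are within $\tau$ of their true values, and that $\delta^t+\tau\le\kappa/2$. Then*
$$|r_u(b)-q_u(b,z)|\le2(\delta^t+2\tau)/\kappa.$$

Order one needs few vertices but amplifies error. Order two cancels each unwanted source twice, so it shrinks a small error quadratically, as in Newton's method. We alternate the two.

### 3.2 Moving a probe

From now on let $\delta\le\kappa^3/36$, and suppose that the means in every transfer are accurate to $\tau=\kappa\delta/8$.

**Lemma 6 (Move).** *Given a probe that is $\delta$-calibrated at $z$ and any vertex $w$, we can use $2k-1$ transfers to obtain a probe that is disjoint from $N[w]$ and $\delta$-calibrated at $z$.*

The conditionals of the new probe do not depend on $z_w$, so it stays calibrated when $z_w$ is flipped. Hence $|T|$ moves take us from the all-zero context to $\mathbf 1_T$. One more move, away from a vertex $v$, and a transfer of order one then give every $q_u(v,\mathbf 1_T)$ to within $3\delta/\kappa$.

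### 3.3 Recovering parameters per source

Fix $I_0\subseteq I$ with $|I_0|=k$. For $a\in I_0$, let $\mathcal T_a$ consist of the sets $T\subseteq V\setminus\{a\}$ such that $T\cup\{a\}$ lies in some family. There are at most $(\Delta+1)2^\Delta$ of them. These few contexts determine all the others.

**Lemma 7.** *From estimates of $q_u(a,\mathbf 1_T)$ to within $3\delta/\kappa$ for all $T\in\mathcal T_a$, we can compute $q_u(a,z)$ at any context $z$ to within*
$$\delta'=(\Delta+1)(3/\eta)^{\Delta+1}\delta/\kappa.$$

A family contains at most one vertex of $I_0$. So for each $v$ we can choose a probe $A_v\subseteq I_0\setminus\mathrm{Fam}(v)$. With bijections $j_u:A_v\to[k]\setminus\{u\}$, define
$$\phi_{u,v}(x)=\prod_{a\in A_v}\frac{x_a-q_{j_u(a)}(a,x)}{q_u(a,x)-q_{j_u(a)}(a,x)}.\tag{3}$$

**Lemma 8.** *For every assignment $y$ to $\mathrm{Fam}(v)$,*
$$\mathbb E\big[\phi_{u,v}(X)\,1\{X_{\mathrm{Fam}(v)}=y\}\big]=\pi_u\mathcal P_u(X_{\mathrm{Fam}(v)}=y).\tag{4}$$

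*Proof.* Condition on the source being $j$ and on all variables outside $A_v$. This fixes the indicator and every $q$ in (3). By Observation 3(a), taking the expectation replaces each $x_a$ by $q_j(a,x)$. If $j=u$, every factor becomes $1$. Otherwise one factor becomes $0$. ∎

### 3.4 Outline of the procedure

1. Call the oracle on $I$.
2. Move a probe to estimate $q_u(a,\mathbf 1_T)$ for $a\in I_0$ and $T\in\mathcal T_a$.
3. Interpolate to estimate the functions (3).
4. Read off all parameters from (4).

**Theorem 9.** *Under Assumptions 1–4, let $n>(2k-2)(\gamma+1)$ and $B=1/(\pi_{\min}\zeta^k\eta^{k\gamma})$. For $\varepsilon,\rho\in(0,1)$, the procedure recovers every parameter to within $\varepsilon$ with probability at least $1-\rho$. It uses one oracle call, $B^{O(1)}\varepsilon^{-2}\log(n/\rho)$ samples, and $nB^{O(1)}\varepsilon^{-2}\log(n/\rho)$ arithmetic operations.*

### 3.5 Limits of the reduction

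**Proposition 10.**

*(a) For all $k\ge2$ and $\gamma\ge1$, there is a DAG with $\Delta=\gamma$ and $n=(2k-2)(\gamma+1)$ on which two different positive, separated $k$-MixBNDs have the same distribution.*

*(b) For all $n,s\ge1$, there is a DAG on $n$ vertices of maximum degree less than $4s$ with the following property. If, given some conditioning set, each of $N\ge3$ vertices is $d$-separated from the other $N-1$, then $n>(N-2)s^2$.*

Theorem 9 and part (a) prove Theorem 1.

## 4 Generic mixtures

Take $n=s^2$ in Proposition 10(b), with $s\ge12$ and $k\le2^s$. No conditioning set makes even three vertices mutually $d$-separated, yet Theorem 2 applies. Its proof therefore cannot be a reduction to $k$-MixProd by conditioning.

Let $m=m(\mathcal G)=1+\sum_v2^{|\mathrm{Pa}(v)|}$. This is the number of parameters of one source, including its weight.

**Theorem 11.** *Suppose that no vertex is adjacent to all the others in the skeleton of $\mathcal G$, and that*
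$$2m(k+4m)\le2^n.\tag{5}$$
*Then for almost every $k$-MixBND $\mathcal P$ on $\mathcal G$, every representation of $\mathcal P$ by at most $k$ sources, on any DAG $\mathcal G'$ with $m(\mathcal G')\le m$, has the true weights and sources up to permutation.*

Generic identifiability fails when $k>2^n/m$ (Appendix D). So when $m^2=o(2^n)$, condition (5) is within a factor $2+o(1)$ of the best possible $k$ for the given graph. Some condition on adjacency is also needed. If vertex $1$ is a parent of all the others, the labels can be permuted separately on $\{X_1=0\}$ and on $\{X_1=1\}$.

### 4.1 Regular parameters

Let $\chi_S(x)=(-1)^{\sum_{v\in S}x_v}$ and $H_v=\operatorname{span}\{\chi_S:v\in S\subseteq\mathrm{Fam}(v)\}$. A conditional probability table at $v$ is uniquely of the form $(1+h_v)/2$ with $h_v\in H_v$. A weighted source and a mixture are then the polynomial maps
$$p(\lambda,h)=\lambda\prod_v\frac{1+h_v}2,\qquad\Phi(\xi)=\sum_{u=1}^kp(\xi_u),$$
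where $\xi_u=(\lambda_u,h^u)\in\mathbb R^m$. Their values are functions on $\{0,1\}^n$, which we view as elements of $(\mathbb R^2)^{\otimes n}$.

Call $\xi\in\mathbb R^{km}$ *regular* if both of the following hold.

1. The derivative $D\Phi(\xi)$ is injective.
2. If a direction $a$ satisfies $D^2\Phi(\xi)(a,b)\in\operatorname{im}D\Phi(\xi)$ for all $b$, then $a$ changes only the weights.

The group $\Gamma=\mathrm{GL}_2(\mathbb R)^n$ acts on $(\mathbb R^2)^{\otimes n}$ factor by factor. Theorem 11 follows from three lemmas.

**Lemma 12.** *Let $L,W$ be subspaces with $1\le\dim L\le\dim W$ and $(j+\dim W)\dim L\le2^n$. For almost all $g_1,\dots,g_j\in\Gamma$, the sum $W+g_1L+\dots+g_jL$ is direct.*

**Lemma 13.** *Under the hypotheses of Theorem 11, almost every $\xi$ is regular.*

**Lemma 14.** *If almost every $\xi$ is regular, then the conclusion of Theorem 11 holds.*

### 4.2 Degree bounds

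*Proof of the upper bound in Theorem 2.* Since $n\ge\Delta+2$, no vertex is adjacent to all the others. Vertex $1$ has no parents, so $m\le n2^\Delta$ and
$$2m(k+4m)\le2nk2^\Delta+8n^24^\Delta\le10n^22^M.$$
Let $x=M+2\log_2M+10$. As $M\ge2$, we have $x\le8M$. The function $2^y/y^2$ increases for $y\ge3$, so $2^n/n^2\ge2^x/x^2\ge16\cdot2^M$. This gives (5). ∎

### 4.3 Unknown graphs

**Corollary 15.** *Under the hypotheses of Theorem 11, for almost every model, $\mathcal P$ and $k$ alone determine the weights, the sources and the Markov equivalence class of $\mathcal G$.*

*Proof.* Among all representations of $\mathcal P$ by at most $k$ sources on a DAG $\mathcal G'$, take one that minimizes $m(\mathcal G')$. By Theorem 11 it has the true weights and sources. For almost all parameters, the conditional independences of a source are exactly the $d$-separations of $\mathcal G$ (Meek, 1995). ∎

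## 5 Conclusion

For separated mixtures we have found the exact number of variables needed in terms of $k$ and $\gamma$. For generic mixtures we have found it asymptotically in terms of $k$ and $\Delta$.

Two questions remain open. In terms of $\Delta$ alone, the separated threshold lies between $(2k-2)(\Delta+1)+1$ and $(2k-2)(\Delta^2+1)+1$, and we do not know its order. We also do not know an efficient algorithm at the generic threshold.

## Appendix A Pseudocode

All choices of vertices are made by a fixed rule that depends only on $\mathcal G$.

```
MOVE(A, z, w):
    A' ← ∅
    repeat k−1 times: add to A' a vertex outside N[A ∪ A' ∪ {w}]
    choose b outside N[A ∪ A'];  J ← A ∪ A' ∪ {b}
    for v in A' ∪ {b}: transfer of order 1 from A to v
    for v in A', in parallel: transfer of order 2 from J \ {v} to v
    return A' with its new calibration

IDENTIFY:
    choose I and I_0; calibrate I at context 0 with the oracle
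    for a in I_0 and T in 𝒯_a:
        A ← k−1 vertices of I, with the oracle's calibration;  z ← 0
        for w in T:  A ← MOVE(A, z, w);  z_w ← 1
        A ← MOVE(A, z, a)
        estimate q_u(a, 1_T) by a transfer of order 1 from A to a
    estimate the functions (3) using (6), and then the means (4)
    normalize these to obtain the conditional probabilities
    sum them at v = 1 to obtain the weights
```

## Appendix B Analyzing the algorithm

**Proof of Lemma 5.** The set $A\cup\{b\}$ is independent and has at most $2k-1$ vertices. Put
$$w_j=\pi_j\mathcal P_j(C),\qquad c_j=\prod_{a\in A}\big(q_j(a,z)-r_{j_u(a)}(a)\big).$$
Then $\sum_jw_j\le1$. Observation 3 gives $w_j\ge\beta$ and
$$\mathbb E[1_Cf_u]=\sum_jw_jc_j,\qquad\mathbb E[1_Cf_uX_b]=\sum_jw_jc_jq_j(b,z).$$
Every factor of $c_u$ has absolute value at least $\zeta/2$, so $|w_uc_u|\ge\kappa$. For $j\ne u$, $t$ factors of $c_j$ are at most $\delta$ in absolute value and the rest are at most $1$. Hence $|c_j|\le\delta^t$.

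The denominator of (2) is therefore at least $\kappa-\delta^t-\tau\ge\kappa/2$ in absolute value. In the numerator minus $q_u(b,z)$ times the denominator, the term $j=u$ cancels. What remains is at most $\delta^t+2\tau$ in absolute value. Dividing gives the bound, and truncation cannot increase the error. ∎

**Proof of Lemma 6.** Each vertex chosen in MOVE must avoid $N[S]$ for a set $S$ of at most $2k-2$ vertices. This is possible by (1). The set $J$ is independent of size $2k-1$, and $A'$ avoids $N[w]$.

We have $\kappa\le\zeta/2$ and $\delta+\tau\le\kappa/2$. By Lemma 5, the transfers of order one make $J$ $\delta_1$-calibrated, where
$$\delta_1=3\delta/\kappa\le\kappa^2/12.$$
So $\delta_1\le\zeta/2$ and $\delta_1^2+\tau\le\kappa/2$, and Lemma 5 applies to the transfers of order two. Their error is at most
$$\frac{2(\delta_1^2+2\tau)}\kappa=\frac{18\delta^2}{\kappa^3}+\frac\delta2\le\delta.\qquad∎$$

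**Proof of Lemma 7.** Let $\ell(z)=\log\frac{q_u(a,z)}{1-q_u(a,z)}$. The odds are a product of one ratio for each family $F\ni a$. That ratio lies in $[\eta,1/\eta]$ and depends only on $z_{F\setminus\{a\}}$. It follows that $q_u(a,z)\in[\mu,1-\mu]$ with $\mu=\eta^{\Delta+1}/2$. It also follows that the multilinear expansion of $\ell$ is supported on $\mathcal T_a$. By Möbius inversion,
$$\ell(z)=\sum_{S\in\mathcal T_a}\Big(\prod_{v\in S}z_v\Big)\sum_{T\subseteq S}(-1)^{|S\setminus T|}\ell(\mathbf 1_T).\tag{6}$$

Truncate the given estimates to $[\mu,1-\mu]$. On this interval the log-odds function is $(2/\mu)$-Lipschitz. The sum (6) has at most $(\Delta+1)3^\Delta$ terms, and the inverse of the log-odds function is $\frac14$-Lipschitz. The resulting error is at most
$$\tfrac14(\Delta+1)3^\Delta\cdot\frac2\mu\cdot\frac{3\delta}\kappa=\delta'.\qquad∎$$

**Proof of Theorem 9.** Let $\varepsilon'=\varepsilon\pi_{\min}\eta^\Delta/4$. Take the largest $\delta\le\kappa^3/36$ for which
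$$2k(2/\zeta)^k\delta'\le\varepsilon'/2.\tag{7}$$
Since $\zeta,\eta\le\frac12$ and $1\le\Delta\le\gamma$, each of $1/\delta$, $1/\tau$ and $1/\varepsilon'$ is at most $B^{O(1)}/\varepsilon$. We need three properties of the sample.

1. The moments given to the oracle are accurate enough for output error $\delta$. The event on which we post-select has probability at least $\beta$.

2. In every transfer, each probability $\mathcal P(C,\,X_{A\cup\{b\}}=y)$ is estimated to within $2^{1-2k}\tau$. Since $|f_u|\le1$, both means in (2) are then accurate to $\tau$, whatever the numbers $r_j(a)$ are. There are $B^{O(1)}$ such events, and they depend only on $\mathcal G$.

3. For each of the at most $nk2^{\Delta+1}$ functions in (4), formed with the true $q$, the empirical mean is accurate to $\varepsilon'/2$. These functions are bounded by $\zeta^{1-k}$.

By Hoeffding's inequality and a union bound, the stated number of samples gives all three with probability at least $1-\rho$.

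Lemmas 5–7 then give every $q$ in (3) to within $\delta'$, and $\delta'\le\zeta/4$ by (7). Each true or estimated factor of (3) is at most $2/\zeta$ in absolute value. Corresponding factors differ by at most $2\delta'/\zeta+4\delta'/\zeta^2\le6\delta'/\zeta^2$. The products therefore differ at every $x$ by at most
$$(k-1)(2/\zeta)^{k-2}\cdot6\delta'/\zeta^2\le\varepsilon'/2,$$
using (7). With property 3, every quantity in (4) is estimated to within $\varepsilon'$.

A conditional probability has the form $\alpha_1/(\alpha_0+\alpha_1)$, where $\alpha_0,\alpha_1$ are two such quantities and $\alpha_0+\alpha_1\ge\pi_{\min}\eta^\Delta$. Its estimate has error at most $\varepsilon'/(\alpha_0+\alpha_1-2\varepsilon')\le\varepsilon$. Each weight is the sum of the two quantities at $v=1$, so it has error at most $2\varepsilon'\le\varepsilon$.

Finally, each sample is processed with $nB^{O(1)}$ operations. ∎

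## Appendix C Analyzing generic mixtures

We use repeatedly that a matrix with polynomial entries attains its maximum rank almost everywhere.

**Proof of Lemma 12.** Write $S(g_1,\dots,g_i)=g_1L+\dots+g_iL$. It suffices to show that $W\cap S(g_1,\dots,g_j)=0$ almost everywhere. Applying that statement with $(g_{i+1}L,i)$ in place of $(W,j)$ for each $i<j$, together with Fubini's theorem, gives directness.

The dimension of $W\cap S(g_1,\dots,g_i)$ is determined by ranks of polynomial matrices, so it equals a constant $d_i$ almost everywhere. Let $w=\dim W$, and suppose that $d_j\ge1$. Since $d_j\le d_{j+1}\le\dots\le d_{j+w}\le w$, there is an $i$ with $j\le i<j+w$ and $d_i=d_{i+1}\ge1$.

Take $g_1,\dots,g_{2i}$, and put $K_t=W\cap S(g_t,\dots,g_{t+i-1})$ for $1\le t\le i+1$. Both $K_t$ and $K_{t+1}$ lie in $W\cap S(g_t,\dots,g_{t+i})$. Almost everywhere these three spaces have the same dimension, so they coincide. Hence $K_1=K_{i+1}$ almost everywhere.

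The spaces $K_1$ and $K_{i+1}$ depend on disjoint sets of variables. By Fubini's theorem, there is a fixed $y\ne0$ that lies in $S(g)$ for almost every $g\in\Gamma^i$.

For any $h\in\Gamma$, the map $g\mapsto(h^{-1}g_1,\dots,h^{-1}g_i)$ preserves null sets. So $hy\in hS(h^{-1}g)=S(g)$ almost everywhere. Invertible $2\times2$ matrices span all $2\times2$ matrices, so $\Gamma$ spans all operators on $(\mathbb R^2)^{\otimes n}$. Finitely many of the vectors $hy$ therefore span the whole space. Thus $\dim S(g)=2^n$ almost everywhere, which contradicts $i\dim L<(j+w)\dim L\le2^n$. ∎

**Proof of Lemma 13.** For $w\in V$, let $b_w$ be the direction that adds $\chi_{\{w\}}$ to $h_w$ in source $1$. Define the linear map
$$\Psi_\xi(a,c_1,\dots,c_n)=\big(D^2\Phi(\xi)(a,b_w)-D\Phi(\xi)c_w\big)_{w\in V}.$$
Here $a=(a_v)\in\bigoplus_vH_v$ is a direction in the tables of source $1$, and each $c_w$ lies in $\mathbb R^{km}$.

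*Reduction to one point.* Suppose that $\Psi_\xi$ is injective and $\lambda_1\ne0$. Taking $a=0$ shows that $D\Phi(\xi)$ is injective.

Let $a'$ be any direction with $D^2\Phi(a',b_w)\in\operatorname{im}D\Phi$ for all $w$. Its coordinates in the other sources contribute nothing to $D^2\Phi(a',b_w)$, and its $\lambda_1$-coordinate contributes a multiple of $D\Phi\,b_w$. So its part in the tables of source $1$ extends to an element of $\ker\Psi_\xi$, and that part must vanish.

The entries of $\Psi_\xi$ are polynomial in $\xi$, and the sources play symmetric roles. It therefore suffices to find one real $\xi$ at which $\Psi_\xi$ is injective. This point need not describe a probability distribution.

*Choice of the point.* Let $L$ be the span of all functions that depend on a single family. Then $\dim L\le\sum_v2^{|\mathrm{Pa}(v)|+1}<2m$. Put $W_w=L+\chi_{\{w\}}L$, which has dimension less than $4m$.

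For $g\in\Gamma$, let $p_g$ be the image under $g$ of the constant function $1$. It is the tensor product of the vectors $t_v=g_v(1,1)^{\mathsf T}$, where $g_v$ is the factor of $g$ at $v$. For almost every $g$, each $t_v$ has nonzero entries with a nonzero sum. In that case $p_g=p(\lambda,h)$ for some real parameters.

The functions of a family $F$ form the tensor product of $\mathbb R^2$ at each vertex of $F$ and $(1,1)^{\mathsf T}$ elsewhere. Both $g$ and pointwise multiplication by $p_g$ carry this space onto the tensor product of $\mathbb R^2$ on $F$ and $t_v$ elsewhere. Hence
$$gL=p_g\cdot L.$$

By (5) and Lemma 12, we can thus choose $\xi_2,\dots,\xi_k$ such that each $p_u=p(\xi_u)$ vanishes nowhere and
$$W_w+p_2L+\dots+p_kL\quad\text{is direct for every }w.\tag{8}$$
Let $\xi_1=(2^n,0)$, so that $p_1=1$.

*First derivatives.* The derivative of $p$ in $\lambda$ is $p/\lambda$, and its derivative in a direction $a_v\in H_v$ is $p\,a_v/(1+h_v)$. So $\operatorname{im}Dp(\xi_u)\subseteq p_uL$.

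Each $Dp(\xi_u)$ is injective, because $p$ has a smooth left inverse near $\xi_u$. Indeed, $\lambda=\sum_xp(x)$, and $(1+h_v)/2$ is the ratio of the marginals of $p$ on $\{1,\dots,v\}$ and on $\{1,\dots,v-1\}$. These marginals vanish nowhere. By (8), $D\Phi(\xi)$ is injective.

*Second derivatives.* Let $(a,c_1,\dots,c_n)\in\ker\Psi_\xi$. At our point,
$$D^2\Phi(\xi)(a,b_w)=\chi_{\{w\}}\sum_{v\ne w}a_v\in W_w,\qquad\operatorname{im}Dp(\xi_1)=H:=\mathbb R\oplus\bigoplus_vH_v\subseteq W_w.$$
So (8) forces
$$\chi_{\{w\}}\sum_{v\ne w}a_v\in H\quad\text{for every }w.\tag{9}$$

The space $H$ is spanned by $1$ and the characters $\chi_S$ with $S\subseteq\mathrm{Fam}(\max S)$. Each such character belongs only to $H_{\max S}$. Suppose that $\chi_S$ has a nonzero coefficient in some $a_v$, so that $v=\max S$. Choose $w\ne v$ that is not adjacent to $v$. Then $w\notin S$, and $\chi_{S\cup\{w\}}$ has a nonzero coefficient in (9).

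The largest element of $S\cup\{w\}$ is $v$ or $w$. By (9), one of these two vertices is a parent of the other, which is a contradiction. Hence $a=0$. Injectivity of $D\Phi(\xi)$ then gives $c_w=0$ for all $w$. ∎

**Proof of Lemma 14.** There are finitely many DAGs on $V$, so fix $\mathcal G'$ with $m'=m(\mathcal G')\le m$. Let $p'$ and $\Phi'$ be its parametrizations.

Let $Z$ be the set of $\xi$ with positive weights and tables for which some $\xi'$ with nonnegative weights and tables has $\Phi'(\xi')=\Phi(\xi)$ but a different multiset of summands. We show that $Z$ is null. Since $Z$ is invariant under a common scaling of the weights, its slice $\sum_u\lambda_u=1$ is then null as well.

The set $Z$ is semialgebraic. We use three standard facts (van den Dries, 1998):

- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
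- A semialgebraic map on a nonempty open set is $C^2$ on some nonempty open subset.

Suppose that $Z$ is not null. Regularity is a semialgebraic condition, so there are a nonempty open set $O\subseteq Z$ of regular points and a $C^2$ choice of witness $\xi'=\sigma(\xi)$ on $O$. Thus $\Phi'\circ\sigma=\Phi$.

As $D\Phi$ has rank $km$, we get $m'=m$, and $D\sigma$ is invertible. After shrinking $O$, the map $\sigma$ has a $C^2$ inverse $\psi$ on the open set $\sigma(O)$. Openness implies that every weight $\lambda'_j$ is positive there. At corresponding points, $D\Phi$ and $D\Phi'$ have the same image $T$. Write $p_u=p(\xi_u)$ and $p'_j=p'(\xi'_j)$.

*Each $p'_j$ lies in the span of the $p_u$.* Let $e$ be the coordinate direction of $\lambda'_j$. Since $p'_j$ is linear in $\lambda'_j$, we have $D^2\Phi'(e,b)\in T$ for every $b$. Differentiating $\Phi'=\Phi\circ\psi$ twice gives
$$D^2\Phi'(e,b)=D^2\Phi(D\psi\,e,D\psi\,b)+D\Phi\big(D^2\psi(e,b)\big).$$
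The last term lies in $T$, and $D\psi$ is onto. By regularity, $D\psi\,e$ changes only weights. So $p'_j/\lambda'_j=D\Phi(D\psi\,e)$ lies in $R=\operatorname{span}(p_1,\dots,p_k)$.

The $p_u$ are linearly independent because $D\Phi$ is injective. Hence, throughout $O$,
$$p'_j=\sum_uc_{ju}(\xi)\,p_u\tag{10}$$
with differentiable coefficients.

*Only one coefficient is nonzero.* Fix a point of $O$, differentiate (10) with respect to $\xi$, and reduce modulo $R$. The spaces $\operatorname{im}Dp(\xi_u)$ are independent, have dimension $m$, and contain $p_u$. So on the right the image has dimension
$$(m-1)\cdot\#\{u:c_{ju}\ne0\}.$$
On the left, the derivative takes values in $\operatorname{im}Dp'(\xi'_j)$. This space has dimension at most $m$ and contains the nonzero vector $p'_j\in R$. Modulo $R$ it has dimension at most $m-1$. So each $p'_j$ is a multiple of a single $p_u$.

Finally, $\sum_jp'_j=\sum_up_u$ and the $p_u$ are independent, so every $u$ arises from some $j$. There are only $k$ indices $j$, so this correspondence is a bijection and every multiple is $1$. This contradicts the choice of $\sigma$. ∎

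## Appendix D Lower bounds

**Proof of Proposition 10(a).** We apply the classical obstruction for binomial mixtures (Blischke, 1964) to blocks of variables. Let $\mathcal G$ consist of $2k-2$ disjoint complete DAGs, each on $\gamma+1$ vertices. On one block define
$$R_i(y)=2^{-(\gamma+1)}\big(1+t_i(-1)^{\sum_vy_v}\big),\qquad t_i=\frac{i-k}{2k},\quad 0\le i\le2k-1.$$
Let $Q_i$ be the product of $R_i$ over all blocks. Each $Q_i(x)$ is a polynomial in $i$ of degree at most $2k-2$, so
$$\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}iQ_i=0.$$
With weights $2^{2-2k}\binom{2k-1}i$, the even indices and the odd indices give two different $k$-mixtures with the same distribution.

All table entries lie in $[\frac14,\frac34]$. The conditionals given a Markov boundary are $(1\pm t_i)/2$, with a sign that does not depend on $i$. So both mixtures are separated with $\zeta=1/(2k)$. ∎

**Proof of Proposition 10(b).** Include the edge $i\to j$ when $j-i\in\{1,\dots,s\}\cup\{2s,3s,\dots,s^2\}$. Every degree is at most $4s-2$.

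Let $I$ be the set of $N$ vertices and $S$ the conditioning set. By the moralization criterion for $d$-separation (Lauritzen et al., 1990), no two vertices of $I$ lie together in the family of a vertex that is in $I\cup S$ or is an ancestor of it.

Let $i<j<l$ be consecutive elements of $I$. Since $j$ and $l$ are not adjacent, $l>j+s$. Suppose that $j-i\le s^2$. Write $j-i=as-b$ with $1\le a\le s$ and $0\le b<s$, and let $w=j+b=i+as$. Then $i,j\in\mathrm{Fam}(w)$. Also $w<l$, so $w$ is an ancestor of $l$. This is a contradiction.

Thus the first $N-2$ gaps in $I$ each exceed $s^2$. ∎

**Proof of the lower bound in Theorem 2.** First let $\mathcal G$ consist of two disjoint complete DAGs on $\Delta+1$ vertices each, so that $n=2\Delta+2$. The positive weighted sources are exactly the products $a\otimes b$ of positive functions on the two blocks. For all small $t>0$,
$$a_1\otimes b_1+a_2\otimes b_2=(a_1+ta_2)\otimes b_1+a_2\otimes(b_2-tb_1)$$
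is another valid decomposition. So no positive model on $\mathcal G$ is identifiable.

Next, suppose that $km>2^n$ for some graph. The rank of $D\Phi$ is locally constant and less than $km$ on an open set of full measure. By the constant rank theorem, the fibers of $\Phi$ there have positive dimension, so generic identifiability fails.

This applies to a complete DAG on $\Delta+1$ vertices, padded with isolated vertices to $n=\Delta+\lceil\log_2k\rceil$. For that graph, $km\ge k2^{\Delta+1}>2^n$.

The larger of these two examples has $n\ge M$. ∎
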